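# The Price of Context Drift in Best-of-Both-Worlds Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-of-both-worlds algorithms for $K$-armed linear contextual bandits have polylogarithmic regret under stochastic losses and $\sqrt T$ regret under adversarial losses, provided the $d$-dimensional contexts are i.i.d. Each guarantee alone remains attainable when the context density may vary over time by a factor $1\pm\epsilon$. We determine how much drift their combination tolerates. Let $\Delta$ be the minimum gap. If $\epsilon\le\Delta/(16\sqrt d)$, one algorithm has stochastic regret $\widetilde O(dK/\Delta)$ and adversarial regret $\widetilde O(K\sqrt{dT})$. If $\epsilon$ is larger by a factor of order $\sqrt{\ln T}$, every algorithm with adversarial regret $B\le \Delta T/16$ has regret $\Omega(KT/B)$ on a stochastic instance with exactly i.i.d. contexts. For $\epsilon\gtrsim\Delta\sqrt{\ln T}$ and $d\gtrsim\ln^5T$, we show that the optimal stochastic regret is $\widetilde\Theta(dK^2T/B)$. In this range, an algorithm that matches the adversarial rate of Exp4 gains at most logarithmic factors from a gap.

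## 1 INTRODUCTION

In a $K$-armed linear contextual bandit, the expected loss of each arm is a linear function of an observed context. When these functions are fixed and the best arm leads by at least $\Delta$ at every context, OFUL has polylogarithmic regret (Abbasi-Yadkori et al., 2011). When they are adversarial and the contexts are i.i.d., regret $\widetilde O(\sqrt{dKT})$ is attainable (Neu and Olkhovskaya, 2020). Kuroki et al. (2024) obtained both kinds of guarantee with a single algorithm, a property known as *best-of-both-worlds* (BoBW).

Their results assume i.i.d. contexts, although neither guarantee needs this assumption separately. OFUL allows arbitrary contexts. Exp4, run on a cover of the linear policies, has $\sqrt T$ adversarial regret whenever the context distributions have bounded density with respect to a known one. It is therefore natural to expect BoBW guarantees to survive a mild drift in the contexts. We show that they survive only a drift of order $\Delta/\sqrt d$.

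**Table 1.** Regret bounds when the context density stays within a factor $1\pm\epsilon$ of a reference. Here $\lambda_{\min}$ is the least eigenvalue of $\mathbb E[XX^\top]$. The theorems give the admissible ranges of $B$ and $d$.

| reference | drift | adversarial | stochastic |
|---|---|---|---|
| Abbasi-Yadkori et al. (2011) | any | – | $\widetilde O((dK)^2/\Delta)$ |
| Exp4 (Lemma 1) | $\epsilon\le1$ | $\widetilde O(K\sqrt{dT})$ | – |
| Kuroki et al. (2024, Thm. 2) | $\epsilon=0$ | $\widetilde O\big(\sqrt{KT(d+1/\lambda_{\min})}\big)$ | $\widetilde O(K(d+1/\lambda_{\min})/\Delta)$ |
| Theorem 3 | $\epsilon\le\Delta/(16\sqrt d)$ | $\widetilde O(K\sqrt{dT})$ | $\widetilde O(dK/\Delta)$ |
| Theorem 1 | $\epsilon\gtrsim\Delta\min\{1,\sqrt{\ln T/d}\}$ | $B$ | $\Omega(KT/B)$ |
| Theorems 2 and 4 | $\epsilon\gtrsim\Delta\sqrt{\ln T}$ | $B$ | $\widetilde\Theta(dK^2T/B)$ |

**Contributions.** We locate, up to a factor $O(\sqrt{\ln T})$, the drift at which the stochastic regret of an algorithm with $\sqrt T$ adversarial regret jumps from polylogarithmic to order $\sqrt T$ (Theorems 1 and 3). For larger drift, we find the optimal trade-off between the two regimes in all of $d$, $K$, $T$ and $B$, up to logarithms (Theorems 2 and 4). In both lower bounds the regret is incurred on an instance of the stochastic regime of Kuroki et al. That instance has no drift, and a single arm is optimal everywhere. The cost comes entirely from guarding against drift.

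**Techniques.** The adversary alternates at random between two context distributions and two exactly linear losses. This can imitate any nonlinear perturbation of size $\epsilon/4$ while the contexts still look i.i.d. Nearly orthogonal contexts then give Theorem 1.

Theorem 2 needs a perturbation that takes a factor $dK$ more samples to detect, even when the learner chooses where to explore after seeing the context. We plant about $K$ random parities on hidden, almost independent sets. The comparator exploits all of them through the $K$ facets of one decision region.

For Theorem 3, we keep the set of gapped stochastic instances that are consistent with the data. We prove that the regret is small as long as this set is nonempty, whatever process generated the data.

**Related work.** Kato and Ito (2025) sharpen the BoBW bounds of Kuroki et al. Liu et al. (2023) and van Erven et al. (2025) remove the need for a context simulator. All three assume i.i.d. contexts. Buyukkalayci et al. (2026) treat Markovian contexts. Our drift model is a special case of a smoothed adversary (Haghtalab et al., 2021), so our lower bounds also apply there. For linear bandits with a fixed action set, recent BoBW lower bounds concern the corruption term (Zhao and Tan, 2026) or a logarithmic factor in the stochastic regret (arXiv:2612.50364).

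The closest results are on misspecification. Ghosh et al. (2017) showed that algorithms that are optimal for linear bandits fail under sparse deviations from linearity. The $\sqrt d$ amplification of errors and the use of nearly orthogonal vectors come from Du et al. (2020) and Lattimore et al. (2020). Zhang et al. (2023) identified $\Delta/\sqrt d$ as the misspecification level above which sample-efficient learning fails. In our model the losses are exactly linear, and each guarantee remains attainable above the threshold. Only their combination fails.

Marinov and Zimmert (2021) prove trade-offs of a similar form for model selection among finite policy classes. Their stochastic construction has three arms, and it gives the full frontier only for algorithms that select a policy before seeing the context. Theorem 2 covers all algorithms and has the optimal dependence on $K$. The correlation between parity and majority that we use is familiar from agnostic learning of halfspaces (Kalai et al., 2008; Daniely, 2016).

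## 2 PROBLEM STATEMENT

The learner knows the horizon $T$, a compact subset $\mathcal X$ of the unit ball of $\mathbb R^d$, a reference distribution $\mathcal D$ on $\mathcal X$, and a drift level $\epsilon\in[0,1]$. Before play, the environment secretly fixes vectors $\theta_{t,a}\in\mathbb R^d$ and distributions $\mathcal D_t$. In round $t$:

- A context $X_t\sim\mathcal D_t$ is drawn independently of the past.
- The learner sees $X_t$ and selects $A_t\in[K]$.
- The learner suffers and sees $\ell_t(X_t,A_t)$.

**Assumptions.** We take $K\ge2$ and $T\ge\max\{dK,16\}$, and assume the following.

- $\|\theta_{t,a}\|_2\le1$ for all $t$ and $a$.
- The loss $\ell_t(X_t,a)\in[-1,1]$ has mean $\langle X_t,\theta_{t,a}\rangle$ given $X_t$, $A_t$ and the past.
- $\mathcal D_t$ has a density $\rho_t$ with respect to $\mathcal D$, and $|\rho_t(x)-1|\le\epsilon$ for all $x$.

For $w=(w_1,\dots,w_K)$, the *linear policy* $\pi_w$ plays $\arg\min_a\langle x,w_a\rangle$, breaking ties by index. The regret is
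$$R_T=\sup_w\ \mathbb E\sum_{t=1}^T\langle X_t,\theta_{t,A_t}-\theta_{t,\pi_w(X_t)}\rangle .$$
When $\epsilon=0$ the best of all policies is linear, so this is the regret of Kuroki et al.

**Adversarial regime.** Nothing further is assumed. Zero-mean noise is allowed, as in the corrupted regime of Kuroki et al. and the adversarial regime of Kato and Ito (2025). An algorithm is *$(\epsilon,B)$-robust* if $R_T\le B$ in every such environment.

**Stochastic regime.** Here $\theta_{t,a}=\theta_a$ for all $t$. For any $\theta=(\theta_1,\dots,\theta_K)$, let
$$\Delta_\theta(x,a)=\langle x,\theta_a-\theta_{\pi_\theta(x)}\rangle,\qquad \Delta_{\min}(\theta)=\min_{x\in\mathcal X}\ \min_{a\ne\pi_\theta(x)}\Delta_\theta(x,a).$$
The instance is *i.i.d.* if also $\mathcal D_t=\mathcal D$ for all $t$.

**Additional notation.** We write $\mathbb E_{\mathcal D}$ for the expectation over a fresh $X\sim\mathcal D$, and $\mathrm{TV}$ for total variation distance. Also, $\|x\|_V^2=x^\top Vx$ and $(y)_+=\max\{y,0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and a tilde hides powers of $\ln T$.

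## 3 EXP4 OVER LINEAR POLICIES

We first record that the adversarial guarantee alone tolerates any $\epsilon\le1$. The lemma follows from the usual analysis of Exp4 (Auer et al., 2002) and is proved in Appendix A.

**Lemma 1.** *Let $\Gamma=c_0K\sqrt{dT\ln T}$, for a suitable universal constant $c_0\ge2$. For each $\gamma\in(0,1]$ there is an algorithm $\mathrm{Exp4}(\gamma)$ with the following property. Suppose it controls each round independently with probability $\gamma$ and sees only those rounds. For every stopping time $\tau\le T$ and every linear policy, its expected regret on its own rounds up to $\tau$ is at most $\sqrt\gamma\,\Gamma$.*

In particular, $\mathrm{Exp4}(1)$ is $(1,\Gamma)$-robust.

## 4 LOWER BOUNDS

**Base instance.** Let $0<\Delta\le1/8$ and $\mathcal X=\{x:\|x\|_2\le1,\ x_1\ge1/2\}$. Let $\mathcal D$ be the law of
$$X=\tfrac12(1,\omega,z),$$
where $\omega$ is a uniform sign and $z$ is an independent random unit vector in $\mathbb R^{d-2}$. The law of $z$ is chosen in each proof.

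The *base instance* is the i.i.d. stochastic instance with $\theta_1=0$, with $\theta_a=(2\Delta,0,0)$ for $a\ge2$, and with losses in $\{-1,1\}$. Arm 1 has mean loss $0$, every other arm has mean loss $\Delta$, and $\Delta_{\min}=\Delta$.

**Imitating a nonlinear loss.** The next lemma is the only place where the lower bounds use drift.

**Lemma 2.** *Let $a\ge2$, let $\|\beta\|_2\le2\Delta$, and let $g$ be a function with $|g|\le\epsilon/4$. Modify the base instance so that arm $a$ has mean loss $\Delta+\langle\beta,z\rangle+g(z)$. In the resulting i.i.d. problem, an $(\epsilon,B)$-robust algorithm has expected regret at most $B$ against every linear policy.*

*Proof.* For $\sigma\in\{-1,1\}^T$, define an environment by
$$\rho_t(x)=1+4\sigma_t\omega g(z),\qquad \theta_{t,a}=(2\Delta,\ \sigma_t/2,\ 2\beta),$$
with the other arms unchanged and losses in $\{-1,1\}$. It is admissible, since $\rho_t$ integrates to one, $|\rho_t-1|\le\epsilon$, and $\|\theta_{t,a}\|_2^2\le20\Delta^2+1/4\le1$.

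Now draw $\sigma$ uniformly. The rounds become i.i.d., with $X_t\sim\mathcal D$ and $\mathbb E[\sigma_t\mid X_t]=4\omega_tg(z_t)$. Given $X_t$, the mean loss of arm $a$ is therefore
$$\Delta+\langle\beta,z_t\rangle+\tfrac14\omega_t\,\mathbb E[\sigma_t\mid X_t]=\Delta+\langle\beta,z_t\rangle+g(z_t).$$
A law on $\{-1,1\}$ is determined by its mean. So the modified problem is a mixture of admissible environments, and the regret is at most $B$ in each of them. ∎

**Theoretical results.** Let
$$N_\epsilon=\exp\Big(\frac{(d-2)\epsilon^2}{256\Delta^2}\Big)\ \text{ if }\epsilon<8\Delta,\qquad N_\epsilon=\infty\ \text{ otherwise}.$$

**Theorem 1.** *Let $d\ge4$ and $1\le B\le\Delta T/16$. There is a distribution $\mathcal D$ such that every $(\epsilon,B)$-robust algorithm satisfies, on the base instance,*
$$R_T\ge\frac{K-1}{16}\min\Big\{\frac{N_\epsilon}{\Delta},\ \frac{T}{16B}\Big\}.$$
*In particular, $R_T\ge(K-1)T/(256B)$ if $\epsilon\ge\min\{8\Delta,\ 16\Delta\sqrt{\ln T/(d-2)}\}$.*

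The second theorem gains a factor $dK$ when the drift slightly exceeds the gap.

**Theorem 2.** *There are universal constants $c_1,C_1>0$ such that the following holds. Suppose*
$$d\ge C_1\ln^5T,\qquad C_1\Delta\sqrt{\ln T}\le\epsilon\le1,\qquad K\sqrt{dT}\le B\le\Delta T/2 .$$
*Then there is a distribution $\mathcal D$ such that every $(\epsilon,B)$-robust algorithm satisfies, on the base instance,*
$$R_T\ge c_1\,\frac{dK^2T}{B\ln^{5/2}T}.$$

For $B=\widetilde O(K\sqrt{dT})$, this bound is $\widetilde\Omega(K\sqrt{dT})$, even when $\Delta$ is of order $1/\sqrt{\ln T}$.

**Proof sketch.** Both proofs split the contexts into about $\Delta T/B$ equally likely blocks. Missing an improvement of $\Delta$ on one block costs more than $B$, so the learner must test every suboptimal arm on every block. Each pull in such a test costs $\Delta$ on the base instance. A test needs $\Omega(1/\Delta^2)$ pulls in Theorem 1 and $\widetilde\Omega(dK/\Delta^2)$ pulls in Theorem 2. Appendix B has the complete proofs.

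**Remark 1.** The proof of Theorem 2 uses only i.i.d. problems and a finite comparator class $\Pi$ with $\ln|\Pi|=O(dK)$. In the stated range, it shows that the regret against one fixed policy times the regret against $\Pi$ must be $\widetilde\Omega(KT\ln|\Pi|)$. This matches the model selection upper bound of Marinov and Zimmert (2021).

## 5 MATCHING UPPER BOUNDS

Our algorithm tests for stochastic behavior and switches when the test fails, as in Bubeck and Slivkins (2012) and Lee et al. (2021). Under drift, a least-squares estimate built from the learner's own actions can have a bias much larger than $\epsilon\sqrt d$. We therefore collect data with the following design. It is a penalized form of the design of Kiefer and Wolfowitz (1960), related to the distributional designs of Ruan et al. (2021).

**Lemma 3.** *Let $U_1,\dots,U_K\subseteq\mathcal X$ be measurable, and let $\lambda,\alpha>0$. There is a function $e(x,a)\ge0$, with $\sum_ae(x,a)\le1$ and $e(x,a)=0$ for $x\notin U_a$, such that with $V_a=\alpha I+\mathbb E_{\mathcal D}[e(X,a)XX^\top]$,*
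$$\mathbb E_{\mathcal D}\,e(X,a)\le\frac d\lambda\ \text{ for all }a,\qquad \mathcal D\big\{x:\exists a,\ x\in U_a,\ \|x\|^2_{V_a^{-1}}>\lambda\big\}\le\frac{dK}\lambda .$$

**Proposed method.** Define the set of scales $\mathcal S=\{2,1,\frac12,\dots,2^{-\lceil\log_2T\rceil}\}$, and let
$$J=|\mathcal S|,\qquad\delta=\tfrac1{192},\qquad\Lambda=48\delta^{-2}J\ln T .$$
The algorithm maintains nested sets of candidates $\Theta_t$, starting from
$$\Theta_0=\{\theta:\ \|\theta_a\|_2\le1\text{ for all }a,\ \ \Delta_{\min}(\theta)\ge16\epsilon\sqrt d\}.$$
Epoch $j$ consists of the $n_j=2^{j-1}$ rounds $n_j,\dots,2n_j-1$.

> **Algorithm 1**
>
> For each epoch $j=1,2,\dots$:
>
> 1. Pick $\theta^j\in\Theta_{n_j-1}$, and write $\Delta_j=\Delta_{\theta^j}$.
> 2. For each $s\in\mathcal S$, apply Lemma 3 with $U_a=\{x:\Delta_j(x,a)\le s\}$, $\lambda=\lambda_{j,s}=n_js^2/\Lambda$ and $\alpha=(\delta s)^2/\lambda_{j,s}$. Call the results $e_{j,s}$ and $V_{j,s,a}$.
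> 3. In each round $t$ of the epoch, draw $s_t$ uniformly from $\mathcal S$. *Probe* (that is, play) arm $a$ with probability $e_{j,s_t}(X_t,a)$. With the remaining probability, play $\pi_{\theta^j}(X_t)$. Then compute $\Theta_t$.
>
> As soon as $\Theta_t=\emptyset$ for some $t\ge0$, run $\mathrm{Exp4}(1)$ on all remaining rounds.

**Loss estimation.** A triple $(x,s,a)$ is *covered* in epoch $j$ if $\|x\|^2_{V_{j,s,a}^{-1}}\le\lambda_{j,s}$. For a covered triple and a round $t$ of that epoch, set
$$Z_t(x,s,a)=J\,\mathbf 1[s_t=s,\ a\text{ is probed}]\ \mathrm{clip}\big(x^\top V_{j,s,a}^{-1}X_t\big)\ \ell_t(X_t,a),$$
where $\mathrm{clip}$ truncates at $\pm\lambda_{j,s}/(\delta s)$.

A candidate $\theta$ *fits* $x$ at time $\tau$ if
$$\Big|\sum_{t\in I}\big(Z_t(x,s,a)-\langle x,\theta_a\rangle\big)\Big|\le n_j\big(3\delta s+\epsilon\sqrt d\big)\tag{1}$$
for every epoch $j$, every initial segment $I\subseteq[\tau]$ of that epoch, and every $(s,a)$ with $(x,s,a)$ covered. The set $\Theta_\tau$ consists of those $\theta\in\Theta_0$ that fit all contexts outside a set of $\mathcal D$-measure at most $T^{-2}$.

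**Theoretical results.**

**Theorem 3.** *For every $\mathcal D$ and $\epsilon\in[0,1]$, Algorithm 1 has $R_T=O(K\sqrt{dT}\ln T)$ in the adversarial regime. In the stochastic regime, with or without drift, if $\Delta_{\min}>0$ and $\Delta_{\min}\ge16\epsilon\sqrt d$, then*
$$R_T=O\Big(\frac{dK\ln^3T}{\Delta_{\min}}\Big).$$

The algorithm does not know $\Delta_{\min}$. For larger drift, we combine it with a copy of Exp4 that plays only occasionally.

**Theorem 4.** *For every $\mathcal D$ and $6\Gamma\le B\le2T$, there is a $(1,B)$-robust algorithm whose regret on every i.i.d. stochastic instance is*
$$O\Big(\frac{dK\ln^3T}{\Delta_{\min}}+\frac{dK^2T\ln T}{B}\Big).$$

If $B\le\Delta_{\min}T/2$, the first term is $\widetilde O(dKT/B)$. Theorems 2 and 4 therefore give the following.

**Corollary 1.** *Assume the conditions of Theorem 2 and $B\ge6\Gamma$. In the worst case over $\mathcal D$, the least regret that an $(\epsilon,B)$-robust algorithm can guarantee on i.i.d. stochastic instances with $\Delta_{\min}\ge\Delta$ is $\widetilde\Theta(dK^2T/B)$.*

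**Regret analysis.** We first show that the estimates are accurate at most contexts.

**Lemma 4.** *With probability at least $1-T^{-4}$, the following holds for all $x$ outside a set of $\mathcal D$-measure at most $T^{-2}$. Until the switch, every inequality (1) is true when $\theta_a$ is replaced by $\theta_{t,a}$.*

Let $\nu_j(x)$ be the largest scale $s$ at which some arm $a$ has $\Delta_j(x,a)\le s$ while $(x,s,a)$ is not covered in epoch $j$. If there is no such scale, let $\nu_j(x)=\min\mathcal S$. Define
$$r_1(x)=2,\qquad r_{j+1}(x)=\tfrac14r_j(x)+8\nu_j(x).$$
The next lemma says that any surviving candidate describes the true cumulative losses. Its recursion is in the style of Gupta et al. (2019).

**Lemma 5.** *Assume the event of Lemma 4. Let $\tau\ge1$ lie in epoch $M$, and let $\theta\in\Theta_\tau$. Let $I_j$ be the part of epoch $j$ within $[\tau]$, and put*
$$G_j(x,a)=\sum_{t\in I_j}\rho_t(x)\langle x,\theta_{t,a}-\theta_{t,\pi_\theta(x)}\rangle .$$
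*For all $x$ outside a set of $\mathcal D$-measure at most $1/T$, all $j\le M$ and all $a$,*
$$|\Delta_j(x,a)-\Delta_\theta(x,a)|\le\tfrac12\Delta_\theta(x,a)+r_j(x),\tag{2}$$
$$\big|G_j(x,a)-|I_j|\Delta_\theta(x,a)\big|\le\tfrac{n_j}2\big(\Delta_\theta(x,a)+r_{j+1}(x)\big).\tag{3}$$

**Proof sketch of Theorem 3.** The drift does not appear in (2) or (3), because the gap of $\theta$ absorbs it. Summing (3) over epochs shows that no policy is much better than $\pi_\theta$. By (2), the learner is not much worse than $\pi_\theta$. Hence the regret before the switch is small in any environment. In the stochastic regime the true parameter survives, so the switch does not occur. Appendix C has the complete proofs.

## 6 CONCLUSIONS

In the worst case over reference distributions, BoBW guarantees for linear contextual bandits tolerate context drift of order $\Delta/\sqrt d$ and no more, up to a factor $O(\sqrt{\ln T})$. Once the drift exceeds the gap by a factor of order $\sqrt{\ln T}$, the optimal product of stochastic and adversarial regret is $\widetilde\Theta(dK^2T)$.

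Between these two levels, our bounds agree in $T$ and $B$ but differ by a factor $dK$. Our algorithms serve to show that the lower bounds are tight. They use exact knowledge of $\mathcal D$ and are not computationally efficient. We do not know whether the $\sqrt C$ corruption bound and the data-dependent bounds of Kuroki et al. also survive below the threshold.

## A USEFUL LEMMAS

**Freedman's inequality** (Freedman, 1975). Let $(M_t)$ be a martingale with $M_0=0$, increments at most $R$ in absolute value, and total conditional variance at most $v$. For all $y>0$,
$$\mathbb P\big(\max_t|M_t|\ge y\big)\le2\exp\Big(-\frac{y^2}{2v+2Ry/3}\Big).$$

**Proof of Lemma 1.** We first build a cover by the packing argument of Dudley (1978). The actions of $\pi_w$ on $n$ contexts are determined by the signs of at most $nK^2$ linear functions of $w\in\mathbb R^{dK}$. There are at most $(2nK^2+1)^{dK}$ such sign patterns.

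Suppose $M\ge2$ linear policies disagree pairwise on $\mathcal D$-measure more than $1/T$. A sample of size $n=\lceil2T\ln M\rceil$ separates all of them with positive probability. Hence $M\le(2nK^2+1)^{dK}$, which gives $\ln M=O(dK\ln T)$. Let $\Pi_0$ be a maximal such family. Every linear policy agrees with a member of $\Pi_0$ outside a set of measure at most $1/T$. Since $\rho_t\le2$, replacing it by that member changes the expected loss on the controlled rounds by at most $4\gamma$.

Map the losses to $[0,1]$. Run exponential weights $Q_t$ on $\Pi_0$ with learning rate $\eta$ and importance-weighted loss estimates $\hat y_t\ge0$. On every prefix of the controlled rounds, and for every $\pi\in\Pi_0$,
$$\sum_t\big(\langle Q_t,\hat y_t\rangle-\hat y_t(\pi)\big)\le\frac{\ln|\Pi_0|}\eta+\frac\eta2\sum_t\langle Q_t,\hat y_t^2\rangle .$$
The estimates are unbiased, and $\langle Q_t,\hat y_t^2\rangle$ has conditional mean at most $K$. By optional stopping, the expected regret on the original scale is at most $2\ln|\Pi_0|/\eta+\eta K\gamma T+4\gamma$. Optimizing $\eta$ proves the lemma. ∎

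## B APPENDIX FOR LOWER BOUNDS

### B.1 Proof of Theorem 1

Let $N=\lfloor\min\{N_\epsilon,\Delta T/(16B)\}\rfloor\ge1$ and $\alpha=\epsilon/(8\Delta)$. We need distinct unit vectors $z_1,\dots,z_N\in\mathbb R^{d-2}$ with $|\langle z_b,z_{b'}\rangle|\le\alpha$ for $b\ne b'$. If $\alpha\ge1$, take $N$ points on a circle. Otherwise take normalized random sign vectors. By Hoeffding's inequality, they fail with probability at most $N(N-1)e^{-(d-2)\alpha^2/2}<1$. Let $z$ be uniform on the chosen vectors.

Fix $a\ge2$ and $b\in[N]$. Apply Lemma 2 with
$$\beta=-2\Delta z_b,\qquad g(z)=2\Delta\langle z_b,z\rangle\mathbf 1[z\ne z_b],$$
so that $|g|\le2\Delta\alpha=\epsilon/4$ on the support. In the resulting problem, arm $a$ has mean loss $-\Delta$ at $z_b$ and $\Delta$ elsewhere. Let $\mathbb P_1$ denote this problem and $\mathbb P_0$ the base instance.

The optimal policy under $\mathbb P_1$ plays $a$ at $z_b$ and arm 1 elsewhere. It is linear. To see this, give arm 1 the score $0$, give arm $a$ the score $c-\langle z_b,z\rangle$ with $c<1$ close to $1$, and give all other arms the score $1$.

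Let $T_b$ count the rounds with $z=z_b$, and let $n_{a,b}$ count those of them in which $a$ is played. Define
$$E=\{T_b\ge T/(2N),\ n_{a,b}\le T/(4N)\}.$$
Lemma 2 gives $B\ge\Delta\,\mathbb E_1[T_b-n_{a,b}]\ge\frac{\Delta T}{4N}\mathbb P_1(E)$, so $\mathbb P_1(E)\le1/4$. The base instance is also admissible, so $\Delta\,\mathbb E_0n_{a,b}\le B$. By the inequalities of Markov and Chebyshev,
$$\mathbb P_0(E^c)\le\frac{4NB}{\Delta T}+\frac{4N}T\le\frac14+\frac1{32}.$$
Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge15/32$. Pinsker's inequality and the chain rule give
$$2\Big(\frac{15}{32}\Big)^2\le\mathrm{KL}(\mathbb P_0,\mathbb P_1)=\mathbb E_0[n_{a,b}]\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le3\Delta^2\,\mathbb E_0n_{a,b}.$$
Hence $\mathbb E_0n_{a,b}\ge1/(8\Delta^2)$. Summing over $a$ and $b$ gives $R_T\ge(K-1)N/(8\Delta)$. Finally, $\lfloor y\rfloor\ge y/2$ for $y\ge1$. ∎

### B.2 Proof of Theorem 2

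**Parameters.** Let $k$ be the least integer with $k\ge3\log_2T$ and $k\equiv1\pmod 4$. Put
$$H=\max\{1,K-2\},\quad m=\Big\lfloor\frac d{2k}\Big\rfloor,\quad q=2k^2,\quad\eta=32\Delta\sqrt k,\quad h=\Big\lfloor\frac m{32\eta^2}\Big\rfloor .$$
Let $r$ be the least integer with $p:=(1-1/q)^r\le1/(2H)$. Then $Hp\in[1/4,1/2]$ and $r\le q\ln(2H)+1$. The condition on $B$ gives $H\le K\le\sqrt T$, so $rq=O(k^5)$. Recall that $T\ge d$. For $C_1$ large enough, we therefore have
$$\eta\le\epsilon/4\le1/4,\qquad m\ge32k,\qquad h\ge2k,\qquad 4+km+rq\le d,\qquad\sqrt T\ge2048\sqrt k .$$
Finally, let $N=\lfloor\Delta T/(2B)\rfloor\ge1$.

**Contexts.** A context has a *block* in $[N]$, an *index* $i\in[m]^k$ and a *key* $y\in[q]^r$, all uniform and independent. Encode the block as one of $N$ points on the unit circle, and encode each $i_l$ and each $y_l$ as a standard basis vector. Let $z$ be the normalized concatenation, padded with zeros. Constants, the indicators $\mathbf 1[i_l=\cdot]$ and the indicators $\mathbf 1[y_l=\cdot]$ are then linear functions of $x$.

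**Perturbation.** Fix an arm $a\ge2$ and a block $b$. For each $c\in[H]$, draw independent uniform *secrets* $u^c\in\{-1,1\}^{k\times m}$ and $v^c\in[q]^r$. Define
$$S_c=\{y:y_l\ne v^c_l\text{ for all }l\},\qquad\chi_{u^c}(i)=\prod_{l=1}^ku^c_{l,i_l},\qquad M_c(i)=\sum_{l=1}^ku^c_{l,i_l},$$
$$f=\sum_{c=1}^H\mathbf 1\Big[y\in S_c\setminus\bigcup_{c'<c}S_{c'}\Big]\,\chi_{u^c}(i).$$
Change the mean loss of arm $a$ on block $b$ to $\Delta-\eta f$. Since $|f|\le1$, Lemma 2 applies with $\beta=0$. Let $\bar{\mathbb P}$ be the law of the interaction averaged over the secrets, and let $\mathbb P_0$ be its law in the base instance. Let $n_{a,b}$ count the pulls of $a$ on block $b$.

**Lemma 6.** *There is a linear policy, depending on the secrets, whose total expected loss averaged over the secrets is at most $-\Delta T/N$.*

*Proof.* The circle encoding gives a linear function $\phi$ that vanishes on block $b$ and is at least $k+2$ on the other blocks. The linear function $\psi_c=(k+2)\sum_l\mathbf 1[y_l=v^c_l]$ vanishes on $S_c$ and is at least $k+2$ elsewhere. The function $M_c$ is linear and takes odd values in $[-k,k]$.

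Suppose $K\ge3$. Give arm 1 the score $0$ and arm $a$ the score $\phi-1$. Give the $c$-th remaining arm the score $\phi-1+\psi_c+M_c$. The resulting policy $\pi$ plays arm 1 outside block $b$. On block $b$, it plays $a$ exactly when $M_c>0$ for every $c$ with $y\in S_c$.

If $K=2$, give arm 1 the score $0$ and arm $a$ the score $\phi+\psi_1-M_1$. This policy plays arm 1 outside block $b$, and follows the same rule for playing $a$ on block $b$ wherever $f\ne0$.

Fix a context in block $b$. The events $y\in S_c$ are independent and have probability $p$. The bits $u^c_{l,i_l}$ are independent uniform signs. Condition on the first $k-1$ bits for a given $c$. The last bit affects the sign of $M_c$ only when these sum to zero, and their product is then $(-1)^{(k-1)/2}=1$. Hence
$$\mathbb E\big[\chi_{u^c}\mathbf 1[M_c>0]\big]=\frac12\binom{k-1}{(k-1)/2}2^{-(k-1)}\ge\frac1{2\sqrt{2k}}.$$
Given that $y$ lies in exactly $j\ge1$ of the sets $S_c$, the mean of $f\,\mathbf 1[\pi=a]$ is $2^{1-j}$ times this quantity, and so is positive. The case $j=1$ has probability at least $Hp(1-Hp)\ge3/16$. Therefore
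$$\mathbb E\big[f\,\mathbf 1[\pi=a]\big]\ge\frac3{32\sqrt{2k}}\ge\frac1{16\sqrt k}.$$
The mean loss of $\pi$ is at most $\Delta-\eta/(16\sqrt k)=-\Delta$ on block $b$, and it is zero elsewhere. ∎

**Lemma 7.** *For every algorithm and every integer $0\le n\le Hh/4$,*
$$\bar{\mathbb P}(n_{a,b}>n)\le\mathbb P_0(n_{a,b}>n)+4H/T .$$

*Proof.* Modify the algorithm as follows. When it is about to pull $a$ on block $b$ for the $(n+1)$-th time, it raises a flag and plays arm 1 from then on. In any problem, the flag has the probability that $\{n_{a,b}>n\}$ had originally.

Let $\mathbb P^{(c)}$ be the law of the modified transcript when $f$ is replaced by its first $c$ terms, averaged over the secrets. It suffices to prove $\mathrm{TV}(\mathbb P^{(c-1)},\mathbb P^{(c)})\le4/T$. By convexity, we may fix the first $c-1$ pairs of secrets. Let $Q$ be the law with those $c-1$ terms. Write $u=u^c$ and $v=v^c$.

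Call a round a *hit* if $a$ is pulled on block $b$ and $y_t\in S_c$. Let $W_v$ be the number of hits. Let $Q_v$ be the law with term $c$ added, for fixed $v$ and averaged over $u$. Define $Q'_v$ in the same way, but with term $c$ active only during the first $h$ hits. The measures $Q_v$ and $Q'_v$ coincide on $\{W_v\le h\}$. Hence
$$\mathrm{TV}(Q_v,Q)\le Q'_v(W_v>h)+\mathrm{TV}(Q'_v,Q)\le Q(W_v>h)+2\,\mathrm{TV}(Q'_v,Q).\tag{4}$$

*Step 1: the first $h$ hits reveal almost nothing.* Let $I_t$ indicate that round $t$ is among the first $h$ hits and that $y_t\notin\bigcup_{c'<c}S_{c'}$. In such a round, the observed loss $\ell_t$ has mean $\Delta$ under $Q$. For fixed $u$, the likelihood ratio with respect to $Q$ after $t$ rounds is
$$L_t^u=\prod_{s\le t}\big(1-\eta I_s\chi_u(i_s)\xi_s\big),\qquad\xi_s=\frac{\ell_s-\Delta}{1-\Delta^2},$$
where $i_s$ is the index in round $s$. When $I_s=1$, the variable $\xi_s$ has conditional mean $0$ and second moment at most $2$ under $Q$. Thus $(L_t^u)^2(1+2\eta^2)^{-\sum_{s\le t}I_s}$ is a supermartingale, and
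$$\mathbb E_Q(L_t^u)^2\le e^{2\eta^2h}\le e^{m/16}.$$

The average $\bar L_t=\mathbb E_uL_t^u$ is a martingale with increments $-\eta I_t\xi_t\,\mathbb E_u[L^u_{t-1}\chi_u(i_t)]$. We bound $I_t$ by $1$, which removes the learner's choice of where to explore. Since $i_t$ is uniform and independent of the past, and $2\eta^2\le1$,
$$\mathbb E_Q\bar L_t^2-\mathbb E_Q\bar L_{t-1}^2\le\mathbb E_Q\,\mathbb E_{u,u'}\big[L^u_{t-1}L^{u'}_{t-1}\,\zeta(u,u')\big].$$
Here $u'$ is an independent copy of $u$, and
$$\zeta(u,u')=\mathbb E_i[\chi_u(i)\chi_{u'}(i)]=\prod_{l=1}^k\Big(\frac1m\sum_{j=1}^mu_{l,j}u'_{l,j}\Big).$$
For each $u$, Hoeffding's inequality gives $\mathbb P_{u'}(|\zeta|>2^{-k})\le2ke^{-m/8}$. On that event, use $|\zeta|\le1$, the inequality $L^uL^{u'}\le\frac12\big((L^u)^2+(L^{u'})^2\big)$, and symmetry. Since $m\ge32k$, this yields
$$\mathbb E_Q\bar L_t^2-\mathbb E_Q\bar L_{t-1}^2\le2^{-k}\,\mathbb E_Q\bar L_{t-1}^2+2ke^{-m/16}\le2^{-k}\big(\mathbb E_Q\bar L_{t-1}^2+1\big).$$
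Hence $\mathbb E_Q\bar L_T^2-1\le2\big((1+2^{-k})^T-1\big)\le4/T^2$, and
$$\mathrm{TV}(Q'_v,Q)\le\tfrac12\big(\mathbb E_Q\bar L_T^2-1\big)^{1/2}\le1/T.\tag{5}$$

*Step 2: more than $h$ hits are unlikely.* The number $Y$ of coordinates in which two random keys agree satisfies $\mathbb E\,2^Y=(1+1/q)^r\le1/p\le4H$. So $\mathbb P(Y>2k)\le4HT^{-6}$. With probability at least $1-1/T$, no two of the $T$ keys agree in more than $2k$ coordinates.

Under $Q$, the transcript is independent of $v$. Fix a transcript with this property, and take any $k$ distinct rounds. Let $D_l$ be the number of distinct symbols that their keys have in coordinate $l$. Then $\sum_lD_l\ge kr-2k\binom k2\ge kr-k^3$. The probability over $v$ that all $k$ keys lie in $S_c$ is
$$\prod_l\Big(1-\frac{D_l}q\Big)\le\Big(1-\frac1q\Big)^{kr-k^3}\le(2p)^k\le H^{-k},$$
where we used $(1-1/q)^{k^2}\ge1/2$. At most $n$ rounds pull $a$ on block $b$, so $\mathbb E_v\binom{W_v}k\le\binom nkH^{-k}$. By Markov's inequality and $h\ge2k$,
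$$\mathbb P_v(W_v>h)\le\Big(\frac n{H(h-k)}\Big)^k\le2^{-k}\le1/T .$$
Thus $\mathbb E_vQ(W_v>h)\le2/T$. Averaging (4) over $v$ and using (5) gives the bound $4/T$. ∎

**Completing the proof.** The learner's mean loss is at least $-\eta$ when it pulls $a$ on block $b$, and it is nonnegative otherwise. Lemmas 2 and 6 give $B\ge\Delta T/N-\eta\,\bar{\mathbb E}n_{a,b}$. Since $B\le\Delta T/(2N)$,
$$\bar{\mathbb E}n_{a,b}\ge\frac T{64N\sqrt k}.\tag{6}$$
Define $n$ by
$$n+1=\Big\lfloor\min\Big\{\frac{Hh}4,\ \frac T{128N\sqrt k}\Big\}\Big\rfloor .$$
Both entries of the minimum are at least $1$, because $h\ge2k$ and $T/N\ge2B/\Delta\ge256\sqrt k$.

Let $T_b$ count the rounds in block $b$. It has mean $T/N$ and variance at most $T/N$. The inequality $(y-\mu)_+\le y^2/(4\mu)$ for $\mu>0$ therefore gives $\mathbb E(T_b-2T/N)_+\le1/4$. Since $n_{a,b}\le T_b$,
$$\bar{\mathbb E}n_{a,b}\le n+\frac14+\frac{2T}N\,\bar{\mathbb P}(n_{a,b}>n).$$
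Together with (6), this gives $\bar{\mathbb P}(n_{a,b}>n)\ge1/(256\sqrt k)$. We also have $4H/T\le4/\sqrt T\le1/(512\sqrt k)$. By Lemma 7, $\mathbb P_0(n_{a,b}>n)\ge1/(512\sqrt k)$.

This holds for every pair $(a,b)$. We have $N\ge\Delta T/(4B)$, $H\ge K/3$ and $h=\Omega(d/(k\Delta)^2)$. So on the base instance,
$$R_T\ge\frac{\Delta(K-1)N(n+1)}{512\sqrt k}=\Omega\Big(\min\Big\{\frac{dK^2T}{Bk^{5/2}},\ \frac{K\Delta T}k\Big\}\Big).$$
The first entry is the smaller one, because $dK^2T/B\le B\le\Delta T$. ∎

## C APPENDIX FOR UPPER BOUNDS

### C.1 Proof of Lemma 3

The feasible functions $e$ form a convex, weak-$*$ compact subset of $L^\infty(\mathcal D)^K$. The objective
$$\sum_a\big(\ln\det V_a-\lambda\,\mathbb E_{\mathcal D}\,e(X,a)\big)$$
depends continuously on finitely many integrals of $e$, so it has a maximizer. By first-order optimality, for almost every $x$ the vector $e(x,\cdot)$ maximizes $\sum_ae(x,a)(\|x\|^2_{V_a^{-1}}-\lambda)$ over the feasible vectors, with the matrices $V_a$ held fixed.

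In particular, $e(x,a)>0$ implies $\|x\|^2_{V_a^{-1}}\ge\lambda$. Hence
$$\lambda\,\mathbb E_{\mathcal D}\,e(X,a)\le\mathrm{tr}\big(V_a^{-1}(V_a-\alpha I)\big)\le d .$$
Moreover, if $x\in U_a$ and $\|x\|^2_{V_a^{-1}}>\lambda$ for some $a$, then $\sum_{a'}e(x,a')=1$. The set of such $x$ therefore has measure at most $dK/\lambda$. ∎

### C.2 Proof of Lemma 4

Condition on the history before epoch $j$, and fix a covered triple $(x,s,a)$. Drop the subscripts, and write $e=e(X,a)$ and $w=x^\top V^{-1}X$. Then $\mathbb E_{\mathcal D}[ew^2]\le\|x\|^2_{V^{-1}}\le\lambda$. The conditional mean of $Z_t$ is
$$\mathbb E_{\mathcal D}\big[\rho_t(X)\,e\,\mathrm{clip}(w)\,\langle X,\theta_{t,a}\rangle\big].$$
We compare it with $\langle x,\theta_{t,a}\rangle$ in three steps.

- Replacing $\rho_t$ by $1$ changes it by at most $\epsilon\,\mathbb E_{\mathcal D}[e|w|]\le\epsilon\sqrt{(d/\lambda)\lambda}=\epsilon\sqrt d$.
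- Removing the clipping then changes it by at most $\mathbb E_{\mathcal D}[ew^2]\,\delta s/\lambda\le\delta s$.
- What remains is $\langle x,\theta_{t,a}\rangle-\alpha x^\top V^{-1}\theta_{t,a}$. The last term has absolute value at most $\sqrt{\alpha\lambda}=\delta s$.

So the bias is at most $2\delta s+\epsilon\sqrt d$ per round.

Next, $|Z_t|\le J\lambda/(\delta s)$, and the conditional second moment of $Z_t$ is at most $2J\lambda$. Apply Freedman's inequality with $v=2J\lambda n_j$, $R=2J\lambda/(\delta s)$ and $y=\delta sn_j$. Some centered partial sum exceeds $\delta sn_j$ in absolute value with probability at most
$$2\exp\Big(-\frac{3\delta^2\Lambda}{16J}\Big)=2T^{-9}.$$
There are at most $J^2K\le T^3/2$ triples $(j,s,a)$. Hence the claim fails at a fixed $x$ with probability at most $T^{-6}$. The expected measure of the failing set is thus at most $T^{-6}$, and Markov's inequality completes the proof. ∎

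### C.3 Proof of Lemma 5

Discard the exceptional set of Lemma 4 and the contexts that $\theta$ does not fit at time $\tau$. For each $j<M$, also discard the contexts that $\theta^{j+1}$ does not fit at the end of epoch $j$. The discarded measure is at most $(M+1)T^{-2}\le1/T$.

Fix a remaining $x$ and suppress it in the notation. Let $a^*=\pi_\theta(x)$, and put
$$W_j(a)=\tfrac1{16}\Delta_j(a)+2\nu_j+3\epsilon\sqrt d .$$
We claim that
$$|\langle x,\theta^{j+1}_a-\theta_a\rangle|\le W_j(a)\qquad(j<M),\tag{7}$$
$$\Big|\sum_{t\in I_j}\big(\rho_t(x)\langle x,\theta_{t,a}\rangle-\langle x,\theta_a\rangle\big)\Big|\le n_jW_j(a)\qquad(j\le M).\tag{8}$$
If $\nu_j=2$, then $W_j(a)\ge4$ and both claims are trivial. Otherwise, let $s$ be the least scale with $s\ge\Delta_j(a)$ and $s>\nu_j$. Then $(x,s,a)$ is covered and $s\le2(\Delta_j(a)+\nu_j)$.

Inequality (1) holds for $\theta$, for the true parameters, and, if $j<M$, for $\theta^{j+1}$. By the triangle inequality, the left side of (7) is at most $6\delta s+2\epsilon\sqrt d$. Likewise, the left side of (8) is at most $n_j(6\delta s+2\epsilon\sqrt d+\epsilon)$. Both claims follow, since $12\delta=1/16$.

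We prove (2) by induction. It holds for $j=1$, since all gaps lie in $[0,2]$. Suppose it holds for $j$. For $a\ne a^*$ we have $\Delta_\theta(a)\ge16\epsilon\sqrt d$, and hence
$$W_j(a)+W_j(a^*)\le\tfrac3{32}\Delta_\theta(a)+\tfrac18r_j+4\nu_j+6\epsilon\sqrt d\le\tfrac12\big(\Delta_\theta(a)+r_{j+1}\big).\tag{9}$$
Combining (8) and (9) gives (3) for $a\ne a^*$. For $a=a^*$, the left side of (3) is zero.

If $j<M$, let $g(a)=\langle x,\theta^{j+1}_a-\theta^{j+1}_{a^*}\rangle$. By (7) and (9),
$$|g(a)-\Delta_\theta(a)|\le\tfrac12\big(\Delta_\theta(a)+r_{j+1}\big)\quad\text{for all }a .$$
Thus $\min_ag(a)\in[-r_{j+1}/2,\,0]$. Since $\Delta_{j+1}(a)=g(a)-\min_{a'}g(a')$, inequality (2) holds for $j+1$. ∎

### C.4 Proof of Theorem 3

**Two estimates.** Let $\kappa=dK\Lambda=O(dK\ln^2T)$, and let $p_j(\cdot\mid x)$ be the learner's action distribution in epoch $j$. By Lemma 3, the quantity $\min\{1,\kappa/(n_js^2)\}$ bounds the probability under $\mathcal D$ of a probe at scale $s$. It also bounds $\mathcal D\{\nu_j=s\}$. (At the smallest scale it equals $1$.) A probe at scale $s$ has $\Delta_j\le s$, and any other play has $\Delta_j=0$.

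For $u\ge0$, let
$$P_j^u(x)=\sum_ap_j(a\mid x)\big(\Delta_j(x,a)-u\big)_+ .$$
Both $\mathbb E_{\mathcal D}P_j^u$ and $\mathbb E_{\mathcal D}(\nu_j-u)_+$ are then at most
$$\sum_{s\in\mathcal S,\ s>u}\min\Big\{s,\ \frac\kappa{n_js}\Big\}\le\min\Big\{4\sqrt{\frac\kappa{n_j}},\ \frac{2\kappa}{n_ju}\Big\}.\tag{10}$$

Define $r_j^u$ by the recursion for $r_j$, with $(\nu_j-u)_+$ in place of $\nu_j$. Thus $r_j^0=r_j$. Unrolling the recursion gives
$$r_j\le r_j^u+\tfrac{32}3u,\qquad r_j^u\le4r_{j+1}^u,\qquad\sum_{j\le M}n_jr^u_{j+1}\le1+16\sum_{j\le M}n_j(\nu_j-u)_+ .\tag{11}$$

The failure of Lemma 4 contributes at most $2T^{-3}$ to the regret. We bound the sum of the conditional expected regrets on the event of that lemma.

**Adversarial regime.** The rounds played by Exp4 contribute at most $\Gamma$ in expectation, by Lemma 1. The last round before them contributes at most $2$. Let $\tau$ be the number of earlier rounds, or $\tau=T-1$ if there is no switch, and assume $\tau\ge1$. Then $\Theta_\tau\ne\emptyset$, and we apply Lemma 5 to any $\theta\in\Theta_\tau$.

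Against a policy $\pi$, the conditional regrets of these rounds sum to
$$\mathbb E_{\mathcal D}\sum_{j\le M}\Big(\sum_ap_j(a\mid X)\,G_j(X,a)-G_j(X,\pi(X))\Big).\tag{12}$$
The exceptional set of Lemma 5 contributes at most $4$. At any other context, (3) and $\sum_{j\le M}n_j\le2\tau$ give
$$\sum_{j\le M}G_j(x,\pi(x))\ge-\tfrac12\sum_{j\le M}n_jr_{j+1}.$$
By (2) we have $\Delta_\theta\le2\Delta_j+2r_j$. So (3) also gives
$$\sum_ap_j(a\mid x)\,G_j(x,a)\le n_j\big(3P_j^0+3r_j+\tfrac12r_{j+1}\big).$$
By (10) and (11) with $u=0$, expression (12) is at most
$$4+\mathbb E_{\mathcal D}\sum_{j\le M}n_j\big(3P_j^0+13r_{j+1}\big)=O\Big(\sum_{j\le M}\sqrt{\kappa n_j}\Big)=O\big(\sqrt{dKT}\ln T\big).$$
Adding $\Gamma$ proves the first bound.

**Stochastic regime.** The true parameter $\theta$ lies in $\Theta_0$, and by Lemma 4 it lies in every $\Theta_t$. So the algorithm never switches, and Lemma 5 applies with $\tau=T$.

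Let $u=\Delta_{\min}/48$. Outside the exceptional set, (2) and (11) give
$$\Delta_\theta\le2(\Delta_j-u)_++2r_j^u+\tfrac{70}3u\le2(\Delta_j-u)_++2r_j^u+\tfrac12\Delta_{\min}.$$
Every nonzero value of $\Delta_\theta$ is at least $\Delta_{\min}$. Hence $\Delta_\theta\le4(\Delta_j-u)_++4r_j^u$. Using $\rho_t\le2$ and then (10) and (11), the regret is at most
$$4+8\,\mathbb E_{\mathcal D}\sum_{j\le M}n_j\big(P_j^u+r_j^u\big)=O\Big(\frac{\kappa M}u\Big)=O\Big(\frac{dK\ln^3T}{\Delta_{\min}}\Big).\qquad∎$$

### C.5 Proof of Theorem 4

Let $\mathcal A$ be Algorithm 1 with $\epsilon=0$, and let $\gamma=(4\Gamma/B)^2\le1/2$. In round $t$, draw $\iota_t\sim\mathrm{Bernoulli}(\gamma)$. Give the round to $\mathrm{Exp4}(\gamma)$ if $\iota_t=1$, and to $\mathcal A$ otherwise. Each algorithm sees only its own rounds. Maintain
$$Y_t=\sum_{s\le t}\Big(\frac{1-\iota_s}{1-\gamma}-\frac{\iota_s}\gamma\Big)\ell_s(X_s,A_s).$$
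Let $\tau$ be the first $t$ with $Y_t>B/2$, or $T$ if there is none. After round $\tau$, run a fresh copy of $\mathrm{Exp4}(1)$.

Let $\mu_t^{\mathcal A}$, $\mu_t^{\mathrm E}$ and $\mu_t^\pi$ be the expected losses in round $t$, given the past, of $\mathcal A$, of $\mathrm{Exp4}(\gamma)$ and of a linear policy $\pi$. The increment of $Y_t$ has conditional mean $\mu_t^{\mathcal A}-\mu_t^{\mathrm E}$ and conditional second moment at most $2/\gamma$. Its absolute value is at most $1/\gamma\le B/16$, because $B\le2T\le\Gamma^2$.

**Adversarial regime.** By optional stopping and Lemma 1, the regret against $\pi$ is at most
$$(1-\gamma)\,\mathbb EY_\tau+\mathbb E\sum_{t\le\tau}(\mu_t^{\mathrm E}-\mu_t^\pi)+\Gamma\le\frac B2+\frac B{16}+\frac\Gamma{\sqrt\gamma}+\Gamma\le B .$$
The last step uses $\Gamma/\sqrt\gamma=B/4$ and $\Gamma\le B/6$.

**Stochastic regime.** Take $\pi=\pi_\theta$, and let $R_{\mathcal A}=O(dK\ln^3T/\Delta_{\min})$ be the bound of Theorem 3. All conditional regrets are nonnegative, and $\mathcal A$ faces the same i.i.d. instance for at most $T$ rounds. Hence
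$$R_T\le R_{\mathcal A}+\sqrt\gamma\,\Gamma+\Gamma\,\mathbb P(Y_\tau>B/2).$$
Since $\mu_t^{\mathrm E}\ge\mu_t^\pi$, the event $Y_\tau>B/2$ requires one of the following.

- The sum $\sum_{t\le\tau}(\mu_t^{\mathcal A}-\mu_t^\pi)$ exceeds $B/4$. Its mean is at most $R_{\mathcal A}/(1-\gamma)$, so this has probability at most $8R_{\mathcal A}/B$.
- The martingale part of $Y$ exceeds $B/4$. By Freedman's inequality with $v=2T/\gamma$ and $R=2/\gamma$, this has probability at most $2e^{-\Gamma^2/(5T)}\le2/T$.

Using $\Gamma\le B/6\le T/3$, we conclude that $R_T\le3R_{\mathcal A}+4\Gamma^2/B+1$. ∎
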